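# When does distributed projection with vanishing stepsizes solve every strongly monotone variational inequality over time-varying unbalanced digraphs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the networks on which the consensus-based projection algorithm of Zhang, Tang, Tu and Hong is reliable. The digraphs have self-loops and are uniformly jointly strongly connected, the weights are row-stochastic with positive entries bounded below, and the stepsizes vanish but are not summable. The network and the stepsizes define a curve that records the influence accumulated by each agent. We prove that the algorithm solves every strongly monotone Lipschitz variational inequality on a product of closed convex sets if and only if this curve is nearly straight on all but a vanishing fraction of the windows of each fixed length. The condition remains necessary if one considers only problems on cubes, or only linear equations coupling two agents. It does not involve the auxiliary vector intended to compensate the imbalance. Consequently, no deterministic stepsize sequence of this kind works on all such networks, contrary to the published convergence theorem. Under a uniform version of the condition, we recover the conclusion of that theorem for strictly monotone Lipschitz mappings on compact sets.

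**Keywords** Variational inequality · Distributed computation · Weight-unbalanced graph · Necessary and sufficient condition · Parametric resonance

## 1 Introduction

Given a closed convex set $K\subset\mathbb R^N$ and a mapping $F$, the variational inequality $\mathrm{VI}(K,F)$ asks for a point $x^*\in K$ with

$$(x-x^*)^{\mathrm T}F(x^*)\ge0,\quad\forall x\in K.\tag{1}$$

Nash equilibrium problems and linear equations are standard instances [2]. Zhang, Tang, Tu and Hong [1] divide the variables among $n$ agents, each knowing one block of $F$ and one factor of $K$. Every agent averages its neighbors' estimates with row-stochastic weights and then takes a projected step in its own block, rescaled by an auxiliary vector.

Several sufficient conditions are known for iterations of this type. Strong monotonicity is enough for doubly stochastic time-varying weights [3], and for a fixed digraph when the steps are rescaled by its Perron vector [4]. Row-stochastic weights are treated under diagonal dominance in [5], and on time-varying digraphs with constant stepsizes in [6]. For vanishing stepsizes, [1, Theorem 2] asserts that strict monotonicity suffices on every uniformly jointly strongly connected network.

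Negative examples are known in neighboring models. Switching can prevent convergence when the agents minimize a sum of functions [7], and a different protocol has been designed for that problem [8]. Asynchronous gradient play may diverge without a dominance condition [9]. These works do not decide whether a given network is safe for the algorithm of [1].

We therefore ask: *for exactly which networks and stepsizes does this algorithm solve all strongly monotone problems?* The partition of the variables gives the question its character. Imbalance does not move the solution, as it would for a sum of functions. It changes only the relative speeds of the agents. Unequal constant speeds turn out to be harmless, whereas every persistent fluctuation on the time scale of the stepsizes resonates with some problem.

Our contributions are as follows:

- For vanishing nonsummable stepsizes, we give a condition on the network and stepsizes, called steadiness, that is necessary and sufficient for convergence on all strongly monotone Lipschitz problems (Theorem 1). Linear equations coupling two agents form a complete set of tests. We know of no earlier characterization of this kind.
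- We show that [1, Theorem 2] fails for every stepsize sequence it allows. We prove its conclusion under uniform steadiness (Theorem 2), which holds for periodic networks with nonincreasing stepsizes, including the setting simulated in [1].

The necessity proof uses subharmonicity of growth rates, an idea due to Herman [10]. Its closest precedent is the theorem of Bessonov and Denisov [11] relating the oscillation of a diagonal canonical system to its spectral measure. That theorem concerns summable oscillation in an undamped differential equation. Here we need vanishing mean oscillation, and we must allow for damping, discrete steps and disagreement among agents.

Section 2 collects preliminaries, and Sect. 3 introduces the model and the condition. The main results are proved in Sect. 4 and compared with earlier ones in Sect. 5. Sections 6 and 7 contain an example and conclusions.

## 2 Preliminaries

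### 2.1 Convex analysis

Vector norms are Euclidean, and $\Pi_K$ is the projection onto $K$. A mapping $F$ is strictly monotone on $K$ if $(x-y)^{\mathrm T}(F(x)-F(y))>0$ for distinct $x,y\in K$. It is strongly monotone if this quantity is at least $\mu\|x-y\|^2$ for some $\mu>0$. For continuous $F$, problem (1) has a unique solution if $F$ is strongly monotone, or if $F$ is strictly monotone and $K$ is compact [2].

### 2.2 Graph theory

A nonnegative matrix $W=(w_{ij})$ defines a digraph with an edge from $j$ to $i$ whenever $w_{ij}>0$. A sequence of digraphs with self-loops is uniformly jointly strongly connected if, for some $\varrho$, the union of any $\varrho$ consecutive digraphs is strongly connected.

### 2.3 Subharmonic functions

The logarithm of a norm of a matrix polynomial is subharmonic. We need the following form of the Phragmén–Lindelöf principle; see [12] for background.

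**Lemma 1** *Let $u_j$ be subharmonic on $\mathbb C$ with $u_j(\lambda)\le C(1+|\lambda|)$ for all $j$, and let $u=\limsup_j u_j$. If $u\le0$ on $\mathbb R$ and $\sup_{y>0}u(\mathrm iy)<\infty$, then $u\le0$ in the upper half-plane.*

**Proof** In a quarter-disc or half-disc, $u_j$ is at most the integral of its boundary values against harmonic measure. By Fatou's lemma, so is $u$. Seen from a fixed point, the arc of a quarter-disc of radius $R$ has harmonic measure $O(R^{-2})$. Letting $R\to\infty$ shows that $u$ is bounded above in both upper quadrants. The arc of a half-disc has harmonic measure $O(R^{-1})$, so a second passage to the limit gives $u\le0$. □

## 3 Computing model and algorithm

Let $n\ge2$ and $K=K_1\times\dots\times K_n$, with $K_i\subset\mathbb R^{N_i}$ nonempty, closed and convex. The mapping $F=\mathrm{col}(F_1,\dots,F_n)$ is always Lipschitz on $\mathbb R^N$. Problem (1) is equivalent to

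$$(x_i-x_i^*)^{\mathrm T}F_i(x^*)\ge0,\quad\forall x_i\in K_i,\ \forall i.\tag{2}$$

Agent $i$ holds an estimate $x^i(k)\in\mathbb R^N$, whose $j$th block is $x^i_j(k)$. It computes $\hat x^i(k)=\sum_jw_{ij}(k)x^j(k)$ and sets

$$x^i_i(k+1)=\Pi_{K_i}\big(\hat x^i_i(k)-\tau_kg_i(k)F_i(\hat x^i(k))\big),\qquad x^i_j(k+1)=\hat x^i_j(k)\quad(j\ne i).\tag{3}$$

We say that (3) *solves* a problem if $x^i(k)\to x^*$ for every $i$ and all initial estimates.

**Assumption 1** The matrices $W(k)=(w_{ij}(k))$ are row-stochastic, and their positive entries are at least some $\eta>0$. Their digraphs have self-loops and are uniformly jointly strongly connected.

**Assumption 2** The stepsizes satisfy $\tau_k>0$, $\tau_k\to0$ and $\sum_k\tau_k=\infty$. Each gain $g_i(k)>0$ tends to a limit $g_i^\infty\in(0,\infty)$.

Put $\Phi(m,k)=W(m-1)\cdots W(k)$ and $\Phi(k,k)=I$. The letter $C$ denotes constants that may change from line to line. The next fact is standard; see [1, Lemma 2].

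**Lemma 2** *Under Assumption 1, there are stochastic vectors $\pi(k)$ and constants $\gamma,\theta\in(0,1)$ such that, for $m\ge k$,*

$$\pi(k)^{\mathrm T}=\pi(k+1)^{\mathrm T}W(k),\qquad\pi_i(k)\ge\gamma,\qquad|\Phi(m,k)_{ij}-\pi_j(k)|\le C\theta^{m-k}.$$

The algorithm of [1] uses $g_i(k)=1/z^i_i(k)$, where $z_i^i(k)=\Phi(k,0)_{ii}\to\pi_i(0)$. Assumption 2 covers both this choice and the uncompensated choice $g_i\equiv1$.

Define the mean and the disagreement of the estimates by

$$\bar x(k)=\sum_j\pi_j(k)x^j(k),\qquad\Delta(k)=\sup_{m\ge k}\theta^{k-m}\max_i\Big\|\sum_j\big(\Phi(m,k)_{ij}-\pi_j(k)\big)x^j(k)\Big\|.$$

Thus $\Delta(k)$ is a seminorm of the state at time $k$. It lies between $\max_i\|x^i(k)-\bar x(k)\|$ and a constant multiple of this quantity.

**Lemma 3** *Let Assumption 1 hold. Suppose that vectors of any dimension satisfy $x^i(k+1)=\hat x^i(k)+e^i(k)$, and put $e(k)=\max_i\|e^i(k)\|$. Then:*

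1. *$\bar x(k+1)=\bar x(k)+\sum_i\pi_i(k+1)e^i(k)$ and $\Delta(k+1)\le\theta\Delta(k)+Ce(k)$.*
2. *$\sum_{k=a}^b\Delta(k)\le C\big(\Delta(a)+\sum_{k=a}^{b-1}e(k)\big)$.*
3. *If all entries are positive and $e(k)=o(\max_i\|x^i(k)\|)$, then $\Delta(k)=o(\|\bar x(k)\|)$.*

**Proof** Item 1 follows from Lemma 2 and $\Phi(m,k+1)W(k)=\Phi(m,k)$. Summation gives item 2. In item 3, positivity gives $\|x^i(k)\|\le\|\bar x(k)\|/\gamma$, so $\|\bar x(k+1)\|/\|\bar x(k)\|\to1$. The ratio $r_k=\Delta(k)/\|\bar x(k)\|$ then satisfies $r_{k+1}\le(\theta+o(1))r_k+o(1)$ and tends to zero. □

Let $t_k=\sum_{l<k}\tau_l$, and put $p(t)=\pi(k+1)$ for $t\in[t_k,t_{k+1})$. The *influence curve* is

$$s(t)=\int_0^tp(u)\,\mathrm du.$$

It is 1-Lipschitz, and its coordinates sum to $t$. For a compact interval $I$, let $s_I$ be the affine function that agrees with $s$ at both endpoints. Define the *bending*

$$\beta(I)=\max_{t\in I}\|s(t)-s_I(t)\|.$$

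If $s$ is within $\varepsilon$ of some affine function on $I$, then $\beta(I')\le2\varepsilon$ for every interval $I'\subset I$.

**Definition 1** The pair $(\{W(k)\},\{\tau_k\})$ is *steady* if

$$\lim_{M\to\infty}\frac1M\sum_{m=0}^{M-1}\beta\big([mH,(m+1)H]\big)=0\quad\text{for every }H>0.\tag{4}$$

It is *uniformly steady* if $[0,\infty)$ can be divided into consecutive compact intervals $I_m$ with $|I_m|\to\infty$ and $\beta(I_m)\to0$.

Uniform steadiness implies steadiness, since only a vanishing fraction of the windows in (4) meet an endpoint of some $I_m$. If $\beta([t,t+H])\to0$ as $t\to\infty$ for every $H$, then the pair is uniformly steady: let $|I_m|$ grow slowly enough.

## 4 Performance analysis

Assumptions 1 and 2 hold throughout this section. We prepare one lemma for sufficiency and one for necessity.

Let $x^*$ solve (1). Put $\Gamma_i(x)=(x_i-x_i^*)^{\mathrm T}(F_i(x)-F_i(x^*))$ and $\Gamma=\sum_i\Gamma_i$. Along a trajectory of (3), define the nonnegative quantities

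$$E(k)=\sum_j\pi_j(k)\|\Pi_Kx^j(k)-x^*\|^2,\qquad P(k)=\sum_j\pi_j(k)F(x^*)^{\mathrm T}(\Pi_Kx^j(k)-x^*).$$

As observed in [1, Lemma 5], there is $\rho\in(0,1)$ such that

$$\mathrm{dist}(x^j(k),K)\le C\rho^k.\tag{5}$$

Indeed, the vector $d(k)=(\mathrm{dist}(x^j_i(k),K_i))_j$ satisfies $d(k+1)\le W(k)d(k)$, and its $i$th entry vanishes for $k\ge1$. By Lemma 2, its largest entry contracts by the factor $1-\gamma/2$ over a fixed number of steps.

**Lemma 4** *Suppose that $\Gamma(x)\ge\max\{0,\mu(\|x-x^*\|^2-\delta)\}$ on $K$, where $\mu>0$ and $\delta\ge0$. Let $a<b$, $t_b-t_a\le H$ and $0<\varepsilon\le1$. Suppose that $\tau_k\le\varepsilon$ and $|g_i(k)-g_i^\infty|\le\varepsilon$ for $a\le k<b$. Put $U=E(a)+P(a)$. Then*

$$E(b)+P(b)\le C_H(U+\rho^a).\tag{6}$$

*If $\beta([t_a,t_b])\le\varepsilon$, then*

$$E(b)\le C_0E(a)+C_H(\varepsilon U+\rho^a).\tag{7}$$

*If, in addition, $t_b-t_a\ge1$, then*

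$$\begin{aligned}E(b)&\le C_0\Big(\frac{E(a)}{\mu(t_b-t_a)}+\delta\Big)+C_H(\varepsilon U+\rho^a),\\P(b)&\le C_HE(a)+C_H(\varepsilon U+\rho^a).\end{aligned}\tag{8}$$

*Here $C_0\ge1$ depends only on $\gamma$ and the $g_i^\infty$, and $C_H\ge1$ is independent of $a,b,\varepsilon$.*

**Proof** One step of (3) increases the largest distance between corresponding estimates of two trajectories by a factor of at most $1+C\tau_k$. By (5), projecting all estimates onto $K$ at time $a$ changes them at time $b$ by at most $C_H\rho^a$. After doubling the constants, it therefore suffices to prove the bounds without $\rho^a$ when all estimates lie in $K$ from time $a$ on. Unmarked sums over $k$ run from $a$ to $b-1$.

*Step 1: motion of the estimates.* Write

$$v_i=x^i_i(k+1)-\hat x^i_i(k),\qquad h_i=\tau_kg_i(k),\qquad f_i=F_i(\hat x^i(k))-F_i(x^*).$$

Then $\|f_i\|^2\le CE(k)$, and the projection satisfies

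$$\big(v_i+h_iF_i(\hat x^i(k))\big)^{\mathrm T}\big(y-x^i_i(k+1)\big)\ge0,\quad\forall y\in K_i.$$

Taking $y=\hat x^i_i(k)$ gives

$$F_i(x^*)^{\mathrm T}v_i\le-\frac{\|v_i\|^2}{2h_i}+\frac{h_i}2\|f_i\|^2.\tag{9}$$

Put $\psi_i(k)=F_i(x^*)^{\mathrm T}(x^i_i(k+1)-x_i^*)$, which is nonnegative by (2). Taking $y=x_i^*$ gives

$$\|x_i^i(k+1)-x_i^*\|^2\le\|\hat x_i^i(k)-x_i^*\|^2-2h_i\big[\psi_i(k)+\Gamma_i(\hat x^i(k))\big]+h_i^2\|f_i\|^2.$$

Let $E_i$ be the contribution of block $i$ to $E$, and let $d_i(k)=\pi_i(k+1)g_i(k)$. Convexity and Lemma 2 yield

$$E_i(k+1)\le E_i(k)-2\tau_kd_i(k)\big[\psi_i(k)+\Gamma_i(\hat x^i(k))\big]+C\tau_k^2E(k).\tag{10}$$

Since $|\Gamma_i(\hat x^i(k))|\le CE(k)$, it follows that

$$E(k)\le C_HE(a)\quad(a\le k\le b),\qquad\sum_{i,k}\tau_k\psi_i(k)\le C_HE(a).\tag{11}$$

Next, $P(k+1)-P(k)=\sum_i\pi_i(k+1)F_i(x^*)^{\mathrm T}v_i$. Summing (9) and using $P\ge0$, we obtain

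$$P(b)\le P(k)+C_HE(a)\quad(a\le k\le b),\qquad\sum_{i,k}\frac{\|v_i\|^2}{\tau_k}\le C_HU.\tag{12}$$

This proves (6). The Cauchy–Schwarz inequality and Lemma 3 also give

$$\sum_k\|\bar x(k+1)-\bar x(k)\|+\sum_k\Delta(k)\le C_H\sqrt U.\tag{13}$$

*Step 2: the bound on $P$.* The numbers $\pi_i(k+1)F_i(x^*)^{\mathrm T}v_i$ sum to at least $-P(a)$. By (9), their positive parts sum to at most $C_HE(a)$. Hence $\sum_{i,k}|F_i(x^*)^{\mathrm T}v_i|\le C_HU$.

For each $i$, apply item 2 of Lemma 3 to the scalars $F_i(x^*)^{\mathrm T}(x_i^j(k)-x_i^*)$, which lie in $[0,P(a)/\gamma]$ at time $a$. This gives

$$\sum_k\Big|P(k+1)-\sum_i\psi_i(k)\Big|\le C_HU.$$

With (11), we get $\sum_k\tau_kP(k+1)\le C_H(E(a)+\varepsilon U)$. The second line of (8) now follows from (12).

*Step 3: the bounds on $E$.* Let $q$ be the slope of $s_{[t_a,t_b]}$, so that $\gamma\le q_i\le1$. Put $c_i=1/(q_ig_i^\infty)$ and $V=\sum_ic_iE_i$. The hypotheses bound the sum of $\tau_k(c_id_i(k)-1)$ over any subinterval by $C_H\varepsilon$ in absolute value.

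Multiply (10) by $c_i$, discard $\psi_i$, and sum. On the ball of radius $C_H\sqrt U$ about $x^*$, the function $\Gamma_i$ has Lipschitz constant $C_H\sqrt U$. By (13), replacing $\Gamma_i(\hat x^i(k))$ by $\Gamma_i(\bar x(k))$ costs at most $C_H\varepsilon U$. The latter sequence has size and total variation at most $C_HU$. By summation by parts, replacing $c_id_i(k)$ by 1 also costs at most $C_H\varepsilon U$. Thus

$$V(b)+2\sum_{k=l}^{b-1}\tau_k\Gamma(\bar x(k))\le V(l)+C_H\varepsilon U,\qquad a\le l<b.\tag{14}$$

Since $\Gamma\ge0$, we have $E(b)\le C_1E(l)+C_H\varepsilon U$, where $C_1$ depends only on $\gamma$ and the $g_i^\infty$. This proves (7).

Finally, $E(k)\le\|\bar x(k)-x^*\|^2+\Delta(k)^2$. After enlarging $C_1$, (13) and (14) with $l=a$ give

$$\sum_k\tau_kE(k)\le C_1E(a)/\mu+\delta(t_b-t_a)+C_H\varepsilon U.$$

Averaging the bound on $E(b)$ over $l$ with weights $\tau_l$ proves the first line of (8). □

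The second lemma compares the growth rates of a planar positive system at two values of a parameter.

**Lemma 5** *Let $A,B:[0,\infty)\to[1/c,c]$ be piecewise constant. For $y>0$, define $\zeta_y$ and $G_y$ by*

$$\dot\zeta_y=y(B-A\zeta_y^2),\quad\zeta_y(0)=1,\qquad G_y(T)=\frac1T\int_0^TA\zeta_y\,\mathrm dt.$$

*Then $\zeta_y\in[1/c,c]$, and for $Y\ge2c^2y$,*

$$G_y(T)-G_Y(T)\ge\frac1{4c^2T}\int_0^T(\zeta_y-\zeta_Y)^2\,\mathrm dt-O(1/T).\tag{15}$$

*Moreover, for $Y\ge2c^2$ and every interval $I=[u,u+H]$, there is $\kappa\in(0,4c^2]$ such that*

$$\max_{t\in I}\Big|\int_u^t(B-\kappa A)\Big|\le C(1+H)\int_I|\zeta_1-\zeta_Y|+\frac CY,\tag{16}$$

*where $C$ depends only on $c$.*

**Proof** The interval $[1/c,c]$ is invariant, as the signs of $\dot\zeta_y$ at its endpoints show. Put

$$w=\frac{Y\zeta_y-y\zeta_Y}{Y-y}\in\Big[\frac1{2c},2c\Big],\qquad\omega=\frac{yY}{Y-y}.$$

The coefficient $B$ cancels on differentiation, leaving $\dot w=-\omega A(\zeta_y^2-\zeta_Y^2)$. Since $2w-\zeta_y-\zeta_Y=\frac{Y+y}{Y-y}(\zeta_y-\zeta_Y)$, we get

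$$A(\zeta_y-\zeta_Y)+\frac{\dot w}{2\omega w}=\frac{Y+y}{Y-y}\cdot\frac{A(\zeta_y-\zeta_Y)^2}{2w}.$$

Integration gives (15), because $\log w$ is bounded.

For $y=1$, both $|\dot w|$ and $|w-\zeta_Y|$ are at most $C|\zeta_1-\zeta_Y|$. Therefore $\int_I|\zeta_Y-w(u)|\le C(1+H)\int_I|\zeta_1-\zeta_Y|$. Integrating $B=A\zeta_Y^2+\dot\zeta_Y/Y$ gives (16) with $\kappa=w(u)^2$. □

For $2\le r\le n$, let $J_r$ be the $n\times n$ matrix with entry $1$ at $(1,r)$, entry $-1$ at $(r,1)$, and zeros elsewhere. Put $\mu_0=1/(2\sup_{i,k}\tau_kg_i(k))$. Our main result is the following.

**Theorem 1** *Under Assumptions 1 and 2, the following statements are equivalent.*

*(a) The network and stepsizes are steady.*

*(b) Algorithm (3) solves every problem, with any block dimensions, in which $F$ is Lipschitz and strongly monotone on $K$. Each trajectory satisfies $\|x^i(k)-x^*\|=O(e^{-c_0t_k})$ for some $c_0>0$.*

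*(c) Algorithm (3) solves every problem in which all $N_i=1$, $K$ is a cube $[-L,L]^n$, and $F$ is Lipschitz and strongly monotone on $\mathbb R^n$.*

*(d) Algorithm (3) solves the problem with $K=\mathbb R^n$ and $F(x)=\mu x+\lambda J_rx$ for all $2\le r\le n$, $0<\mu\le\mu_0$ and $\lambda\in\mathbb R$.*

**Proof** *(a) ⇒ (b).* Apply Lemma 4 with $\delta=0$. Choose $H\ge\max\{2,16C_0/\mu\}$, and let $a_m$ be the first index with $t_{a_m}\ge mH$. For large $m$, the interval $[t_{a_m},t_{a_{m+1}}]$ has length between $H/2$ and $2H$. Its bending is at most $2\beta([mH,(m+1)H])+o(1)$.

Put $\kappa=1/(8C_{2H})$, $\varepsilon=\kappa^2$ and $L_m=E(a_m)+\kappa P(a_m)$. By (4), the bending exceeds $\varepsilon$ only for a set of indices $m$ of density zero. For large $m$, (6) and (8) give

$$L_{m+1}\le\Lambda_mL_m+C\rho^{a_m},$$

where $\Lambda_m=1/2$ outside that set, and $\Lambda_m$ equals a fixed constant $\Lambda\ge1$ on it. Consequently,

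$$L_m\le2^{-m}e^{o(m)}\Big(C+C\sum_j2^j\rho^{a_j}\Big).$$

The series converges because $\tau_k\to0$ forces $a_j/j\to\infty$. Inequality (6) covers the intermediate indices, and (5) then gives (b).

*(b) ⇒ (c).* This is a special case.

*(c) ⇒ (d).* Fix $r,\mu,\lambda$. We switch off the rotation far from the origin by setting

$$\tilde F(x)=\mu x+\chi(\|x\|)J_rx,\qquad\chi(u)=\mathrm{sgn}(\lambda)\max\{0,|\lambda|-\tfrac\mu2\log^+u\}.$$

Almost everywhere, the Jacobian of $\tilde F$ is $\mu I+\chi J_r$ plus a matrix of norm at most $\mu/2$. So $\tilde F$ is Lipschitz and strongly monotone. It equals $F$ on the unit ball and equals $\mu x$ outside a ball of some radius $R$.

Since $\tau_kg_i(k)\mu\le1/2$, every cube with $L\ge|\lambda|R/\mu$ is invariant under the unconstrained iteration for $\tilde F$. By (c), all trajectories of that iteration tend to zero. We deduce the same for the linear iteration.

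Call a state at time $k$ *coherent* if $\Delta(k)<\|\bar x(k)\|$; this is an open condition. Consider either a linear trajectory or the difference of two trajectories for $\tilde F$. Lemma 3 applies with $e(k)\le C\tau_k(\|\bar x(k)\|+\Delta(k))$. Hence, from some time $k_0$ on, both $\|\bar x(k+1)-\bar x(k)\|$ and $\Delta(k+1)-\theta\Delta(k)$ are at most

$$\tfrac14(1-\theta)\big(\|\bar x(k)\|+\Delta(k)\big).$$

It follows that coherence persists after $k_0$. Also, a sequence that stays incoherent satisfies $\Delta(k+1)\le\frac{1+\theta}2\Delta(k)$ and tends to zero.

Now start all agents at the same point $\xi$. For the mapping $\mu x$, the estimates are $x_i^j(k)=b_i^j(k)\xi_i$, with $b_i^j(k)\ge2^{-k}$ independent of $\xi$. Apply item 3 of Lemma 3 to each family $(b_i^j)_j$. After increasing $k_0$, this state is coherent at time $k_0$ for every $\xi\ne0$.

On the open set $O=\{\xi:\xi_1>2^{k_0}R\}$, the first $k_0$ steps for $\tilde F$ and for $\mu x$ coincide. Thus the trajectories for $\tilde F$ from distinct points of $O$ have a coherent difference at all times $k\ge k_0$.

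By Baire's theorem, there are an open ball $O'\subset O$ and a time $k_1\ge k_0$ such that all estimates generated from $O'$ stay in the closed unit ball from time $k_1$ on. Their states at time $k_1$ belong to the subspace $S\subset\mathbb R^{n^2}$ of states whose linear continuation tends to zero.

For each $k>k_1$, choose a subspace of codimension $n$ consisting of states at time $k_1$ whose linear continuation has zero mean at time $k$. These continuations are incoherent throughout $[k_1,k]$. A subsequential limit $Z$ of these subspaces has codimension $n$, and its elements never become coherent. Hence $Z\subset S$.

The map sending $\xi\in O'$ to the class in $S/Z$ of its state at time $k_1$ is continuous. It is injective because differences are coherent. Invariance of domain gives $\dim S/Z\ge n$. Therefore $S=\mathbb R^{n^2}$, which proves (d).

*(d) ⇒ (a).* Fix $r$ and $\mu$. The estimates of coordinates $1$ and $r$ form a closed linear system. Its transition matrix $\Psi_k(\lambda)$ from time 0 to time $k$ is a polynomial in $\lambda$. With the maximum row-sum norm, the functions

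$$h_k(\lambda)=t_k^{-1}\log\|\Psi_k(\lambda)\|_\infty$$

are subharmonic on $\mathbb C$ and at most $C(1+|\lambda|)$. By (d), $\limsup_kh_k\le0$ on $\mathbb R$.

Use Lemma 5 with $A=g_1^\infty p_1$ and $B=g_r^\infty p_r$. We claim that, for each fixed $y>0$,

$$yG_y(t_k)-c\mu-o(1)\le h_k(\mathrm iy)\le yG_y(t_k)+o(1).\tag{17}$$

For $\lambda=\mathrm iy$, the substitution $x_r=\mathrm ix_r'$ preserves the norm and turns the two components of $F$ into $\mu x_1-yx_r'$ and $\mu x_r'-yx_1$. Since $\mu\le\mu_0$, the resulting iteration preserves positivity. Start it with all entries equal to one, and let $S_k$ be the sum of the two entries of $\bar x(k)$. The largest entry of the state is $\|\Psi_k(\mathrm iy)\|_\infty$, which lies between $S_k/2$ and $S_k/\gamma$.

Lemma 3 gives $\Delta(k)=o(S_k)$, and hence

$$\bar x(k+1)=\big(e^{\tau_kyQ(t_k)}-\tau_k\mu D(t_k)\big)\bar x(k)+o(\tau_kS_k),\qquad Q=\begin{pmatrix}0&A\\B&0\end{pmatrix},\quad D=\begin{pmatrix}A&0\\0&B\end{pmatrix}.$$

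Let the row vector $\phi$ solve $\dot\phi=-y\phi Q$ on $[0,t_k]$ with $\phi(t_k)=(1,1)$. Its entries are positive, and their ratio lies in $[1/c,c]$ by the invariance argument of Lemma 5 in reverse time. Therefore

$$\phi(t_{l+1})\bar x(l+1)=\big(1-\tau_l\mu\vartheta_l+o(\tau_l)\big)\phi(t_l)\bar x(l),\qquad0\le\vartheta_l\le c,$$

where the error is uniform in $k>l$. Multiplying these relations from a fixed large index on shows that

$$-c\mu t_k-o(t_k)\le\log S_k-\log(\phi(0)\mathbf 1)\le o(t_k).$$

Now $\phi(0)\mathbf 1=\xi_1(t_k)+\xi_2(t_k)$, where $\dot\xi=yQ\xi$ and $\xi(0)=\mathbf 1$. Since $\xi_2/\xi_1=\zeta_y$, its logarithm is $yt_kG_y(t_k)+O(1)$. This proves (17).

Fix $Y\ge2c^2$. Pass to a subsequence along which $G_1(t_k)-G_Y(t_k)$ tends to its upper limit and $G_Y(t_k)$ tends to some $\sigma$. Along this subsequence, (15) and (17) give $\limsup h_k(\mathrm iy)\le\sigma y$ for all $y\ge2c^2Y$. Thus Lemma 1 applies to $h_k(\lambda)-\sigma\,\mathrm{Im}\,\lambda$ and yields $\limsup h_k(\mathrm i)\le\sigma$. By (17) with $y=1$,

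$$\limsup_{k\to\infty}\big(G_1(t_k)-G_Y(t_k)\big)\le c\mu.$$

The left side does not depend on $\mu$. Letting $\mu\to0$ and using (15), we conclude that

$$\frac1T\int_0^T(\zeta_1-\zeta_Y)^2\,\mathrm dt\to0.\tag{18}$$

Finally, fix $H$ and write $I_m=[mH,(m+1)H]$. Apply (16) and (18) for every $r$, with a common $c$. There are bounded numbers $\kappa_{r,m}>0$ such that

$$\big|s_r(t)-s_r(mH)-\kappa_{r,m}\big(s_1(t)-s_1(mH)\big)\big|\le\varepsilon_m+C/Y,\qquad t\in I_m,$$

where the averages of $\varepsilon_m\ge0$ tend to zero. Summing over $r$ and using $\sum_is_i(t)=t$ shows that $s_1$, and then $s$, is within $C(\varepsilon_m+1/Y)$ of an affine function on $I_m$. The upper limit of the averages in (4) is therefore at most $C/Y$. Letting $Y\to\infty$ proves (a). □

We next return to the class of problems considered in [1].

**Theorem 2** *Let Assumptions 1 and 2 hold, and let the network and stepsizes be uniformly steady. Then (3) solves every problem in which $K$ is compact and $F$ is Lipschitz and strictly monotone on $K$.*

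**Proof** Fix $\delta>0$. By compactness and strict monotonicity, the hypothesis on $\Gamma$ in Lemma 4 holds for some $\mu>0$. Also, $E$ and $P$ are bounded. Choose $H\ge2$ with $2\sup_kE(k)\le\mu H\delta$, and let $I_m$ be the intervals of Definition 1. On subintervals of $I_m$, Lemma 4 applies with $\varepsilon\to0$ as $m\to\infty$.

Suppose that $t_k\in I_m$ is at distance at least $H$ from the left endpoint. Apply (8) to a window ending at $k$ whose length lies in $[H/2,H]$. This gives $E(k)\le2C_0\delta+o(1)$.

In particular, this bound holds at the last index in $I_{m-1}$. For the remaining indices in $I_m$, apply (7) twice: first to the single step entering $I_m$, which has zero bending, and then within $I_m$. We obtain $\limsup_kE(k)\le2C_0^3\delta$. Since $\delta$ is arbitrary, (5) completes the proof. □

**Remark 1** For strictly monotone problems on compact sets, steadiness is necessary and uniform steadiness is sufficient. We do not claim an exact condition for that class.

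## 5 Comparative discussion

### 5.1 The role of imbalance compensation

Condition (4) does not involve the gains. The auxiliary vector of [1] therefore neither enlarges nor reduces the set of networks on which all strongly monotone Lipschitz problems are solved. Arbitrarily small imbalance can put a network outside this set.

**Corollary 1** *For every stepsize sequence in Assumption 2 and every $\delta\in(0,1/2)$, there is a two-agent network with all weights in $[\frac12-\delta,\frac12+\delta]$ having the following property. For any gains in Assumption 2, algorithm (3) fails to solve some strongly monotone Lipschitz problem on a square.*

**Proof** Let both rows of $W(k)$ equal $(\frac12,\frac12)+(-1)^{\lfloor t_k\rfloor}(\delta,-\delta)$. This row is $\pi(k)^{\mathrm T}$, so $\beta([2m,2m+2])\to\sqrt2\,\delta$. Hence statement (c) of Theorem 1 fails. □

The limiting differential equation illustrates the mechanism. Take $\delta=1/4$, unit gains and $F=(2\pi/\sqrt3)J_2x$. Each unit of time produces a quarter turn along an ellipse, and two successive turns give the matrix $\mathrm{diag}(-1/3,-3)$. Small damping cannot remove this growth.

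Corollary 1 contradicts [1, Theorem 2]. The gap is in the lower bound for the term $\Delta_1$ in the proof of [1, Theorem 1]. There the weights $\pi_i(k+1)/z_i^i(k)$ multiplying $\Gamma_i$ are replaced by a common lower bound. Monotonicity controls only $\sum_i\Gamma_i$, and individual terms can be negative.

### 5.2 Networks and stepsizes that satisfy the condition

Doubly stochastic networks and fixed digraphs, the settings of [3, 4], have constant $\pi(k)$ and hence a straight influence curve. Much more variation is allowed.

**Corollary 2** *Let Assumptions 1 and 2 hold.*

1. *If $\pi(k)$ converges, the pair is uniformly steady.*
2. *If $W(k)$ is periodic and $\tau_k$ is nonincreasing, the pair is uniformly steady.*
3. *If $W(k)$ is stationary and ergodic and $\tau_k$ is nonincreasing, the pair is almost surely steady.*

**Proof** In item 1, $\beta([t,t+H])\to0$ for every $H$. In item 2, $\pi(k)$ is periodic with some mean $q$, and $s(t)-tq$ converges by Dirichlet's test.

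In item 3, $\pi(k)$ is stationary and ergodic. Put $q=\mathbb E\pi(0)$ and $e_L(k)=\|L^{-1}\sum_{j=1}^L\pi(k+j)-q\|$. By summation by parts, replacing $\pi(k+1)$ by this moving average changes $\sum_{k=a}^{b-1}\tau_k\pi(k+1)$ by $O(L\tau_a)$. The windows $I_m$ in (4) therefore satisfy

$$\beta(I_m)\le2\sum_{t_k\in I_m}\tau_ke_L(k)+o(1).$$

The ergodic theorem and monotonicity of $\tau_k$ give $t_k^{-1}\sum_{l<k}\tau_le_L(l)\to\mathbb Ee_L(0)$ almost surely. This expectation tends to zero as $L\to\infty$. □

The obstruction in Corollary 1 also disappears if the common stepsizes are drawn independently of the network. We borrow the random choice of window from Drucker [13]; see also Qiao and Valiant [14].

**Corollary 3** *There is a random positive stepsize sequence with $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$ that is almost surely uniformly steady for each fixed network satisfying Assumption 1.*

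**Proof** Let epoch $m\ge1$ consist of $4^J$ iterations, where $J=m^7$. Choose $j$ uniformly from $\{J+1,\dots,2J\}$. Divide the epoch into blocks of length $2^j$, and choose one uniformly. Use $\tau_k=m2^{-j}$ on this block and $\tau_k=2^{-k}$ elsewhere. Both summation conditions hold, and the epoch has length $m+o(1)$ in the variable $t$.

Let $M_l$ be the function on the epoch obtained by averaging $\pi(k+1)$ over the consecutive blocks of length $2^l$. The differences $M_{l-1}-M_l$ are orthogonal, and their mean squares sum to at most 1. Splitting the chosen block into $2^m$ equal parts bounds its bending by

$$m\big(\operatorname{avg}_{\text{block}}\|M_{j-m}-M_j\|+2^{1-m}\big).$$

The expectation is at most $m(\sqrt{m/J}+2^{1-m})$, which is summable in $m$. Thus the bending of the chosen block, and hence of the epoch, tends to zero almost surely. □

## 6 Example

Let $W_0,W_1$ be row-stochastic matrices whose digraphs are strongly connected and have self-loops. Assume that their stochastic left Perron vectors $q_0,q_1$ differ. For $\alpha,\nu\in(0,1)$, take

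$$\tau_k=(k+1)^{-\alpha},\qquad W(k)=W_{\lfloor k^\nu\rfloor\bmod2}.$$

We show that *(3) solves all strongly monotone Lipschitz problems if and only if $\alpha+\nu\ne1$*. The same holds for strictly monotone Lipschitz problems on compact sets.

The $m$th phase starts at $k_m=\lceil m^{1/\nu}\rceil$. Its length in the variable $t$ is

$$H_m\sim\nu^{-1}m^{(1-\alpha-\nu)/\nu}.$$

During this phase, $\pi(k)-q_{m\bmod2}$ is geometrically small in $k_{m+1}-k$. So $s$ is within $O(\tau_{k_m})=o(\min\{1,H_m\})$ of an affine function with slope $q_{m\bmod2}$. There are three cases.

- If $\alpha+\nu<1$, then $H_m\to\infty$, and the phases themselves establish uniform steadiness.
- If $\alpha+\nu>1$, then $H_m\to0$ and $H_{m+1}/H_m\to1$. The function $s(t)-t(q_0+q_1)/2$ changes by $o(H_m)$ over two consecutive phases. Hence $\beta([t,t+H])\to0$, and the pair is uniformly steady.
- If $\alpha+\nu=1$, then $H_m\to1/\nu$. Every late window of length $3/\nu$ contains an interval of length $1/\nu$ centered at a switch. The window has bending at least $\|q_0-q_1\|/(8\nu)-o(1)$, so (4) fails.

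For the exponent $\alpha=0.6$ used in the simulation of [1], the only unsafe switching exponent in this family is $\nu=0.4$. Both faster and slower switching are safe.

## 7 Conclusion

Under Assumptions 1 and 2, consensus-based projection solves all strongly monotone Lipschitz variational inequalities on product sets exactly when the mean bending of the influence curve vanishes at every fixed window length. Linear equations coupling two agents detect every failure of this condition, and no gain with a positive finite limit can repair it. The exact conditions for strictly monotone mappings and for constant stepsizes are not settled here.
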